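# NOTHING BEATS SPLICING: THE COMPUTATIONAL THRESHOLD FOR GENERATION FROM FINITE-STATE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is it easier to produce one new word from a hidden Markov source than to learn the source? If the source has $w$ hidden states and high entropy, splicing two examples gives a fresh valid word with probability about $1/w$. We show that improving this exponent for all such sources is as hard as Bayes-optimal next-bit prediction. Unconditionally, some samplable family of hidden Markov sources is hard to predict if and only if, for every $\epsilon>0$, there is a family in which one example determines the source and yet every efficient generator succeeds with probability at most $w^{-1+\epsilon}$. If learning parity with noise is hard, the optimal rate is $\Theta(1/w)$ at every width from constant to polynomial. Up to a polylogarithmic factor, the same holds for regular languages sampled by a random walk on their own deterministic automaton. For a chained source, the valid outputs of every efficient generator are essentially patchworks of a few examples, except with negligible probability. The proof uses channel polarization to turn an inverse-polynomial prediction gap into a finite-state cipher. It then builds a source whose words are protected by signatures that exist only in the analysis.

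# 1 INTRODUCTION

Kleinberg & Mullainathan (2024) showed that generating unseen words of a language can be possible where identifying it is not. Anonymous (2026) showed that computation can block generation: exactly when one-way functions exist, one example can determine a language that no efficient algorithm can extend. That language is the graph of a pseudorandom function. Both that paper and Li et al. (2026) ask what happens for natural classes, such as regular languages.

We answer this question for examples produced by a finite-state machine. These hidden Markov sources are the classical statistical model of language, and the setting in which Xie et al. (2022) explain in-context learning as Bayesian inference. For them the barrier occurs at a definite success rate. A generator that merely recombines its examples attains this rate, and a substantially better generator would solve the whole prediction problem.

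**Theorem 1.1** (Splicing threshold, informal). *Consider samplable families of high-entropy hidden Markov sources with $w$ hidden states.*

*(i) On every family, splicing gives a fresh valid word with probability at least $(1-o(1))/w$.*

*(ii) Some family is hard to predict if and only if, for every $\epsilon>0$, some family determined by one example limits every efficient generator to success probability $w^{-1+\epsilon}$. Both hold as soon as some family forces generators to fail with inverse-polynomial probability.*

*(iii) If learning parity with noise (LPN) is hard, the limit improves to $O(1/w)$. It is $O(\log^2 n/w)$, for security parameter $n$, even when the source is a deterministic automaton and the valid words are exactly its support.*

**The hidden-verifier point of view.** The usual way to make generation hard is to authenticate every word. By (i), a finite-state source cannot do this, since its words can always be forged with noticeable probability. It can, however, produce what one verifier would see of an authenticated word. Imagine that each word carries many encrypted zero-knowledge proofs that it has been signed, and that the verifier can decrypt only a few secret positions in each proof. Its view is then random apart from local constraints and one checksum, so a small automaton can sample it. Our source emits this view, encrypted, and encrypts zeros elsewhere. A generator cannot tell that the proofs are missing.

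**How the proof goes.** Splicing succeeds when two walks meet in the same state, and a data-dependent cut makes the result fresh (Theorem 3.1). For hardness, we first show that the polar transform conserves the log loss of efficient algorithms, as it conserves entropy (Lemma 4.2). Logarithmically many polarization steps keep the number of states polynomial and turn a prediction gap into a cipher (Theorem 4.4). The hidden verifier then turns any such cipher into a hard source (Theorem 5.3). All its proofs share one register modulo $p$, which costs a factor $O(p)$ in width and limits success to about $2/p$.

**What is new.**

- An unconditional equivalence, within hidden Markov sources, between the hardness of prediction, of almost perfect generation, and of beating splicing (Theorem 6.1).
- The optimal success rate under LPN, and nearly optimal hardness for regular languages under their own random walk. Under a learning assumption, hardness also holds for uniform positive examples (Corollary 6.2).
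- A negligible bound for finite-state sources once patchworks of examples no longer count as new (Theorem 6.4).

**Related work.** Kearns et al. (1994) showed that noisy parity makes probabilistic automata hard to learn with an *evaluator*; see also Mossel & Roch (2005). Their hardness result for *generators* concerns general circuits, as does the reduction from PAC learning to generation of Xiao (2010). Bhattamishra et al. (2025) prove hardness of next-symbol prediction for regular languages. As Li et al. (2026) note, this does not immediately transfer to generation.

Authentication underlies the lower bounds for sampling satisfying assignments of De et al. (2015) and Kalavasis et al. (2026). It also underlies the mistake lower bound of Jimenez et al. (2026) for disjunctions of three literals, whose adversary writes signatures into the examples. Our examples must themselves come from a small automaton.

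The proofs borrow several ideas. The polar transform is due to Arıkan (2009), the potential in Lemma 4.1 to Guruswami & Xia (2015), and polar wiretap coding to Mahdavifar & Vardy (2011). Vadhan & Zheng (2012) relate log-loss hardness to pseudoentropy. Section 5 uses the colouring protocol of Goldreich et al. (1991), verifiers that secretly open only part of a proof (Kilian et al., 1989; Pass et al., 2006), and the masked hash of Wegman & Carter (1981). Making one example determine the language by attaching a commitment is the device of Anonymous (2026).

# 2 MARKOV FAMILIES AND THEIR GENERATORS

Logarithms are binary. An *efficient* adversary is a family of randomized circuits of size $\mathrm{poly}(n)$. Our constructions are uniform, and their size parameters are polynomially bounded and polynomial-time computable. We ignore the exponentially small errors of sampling with boundedly many coins.

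A *Markov source* $M$ of length $\ell$ is a directed multigraph whose states lie in layers $0,\dots,\ell$, with one state in layer $0$. Each edge joins consecutive layers and carries a bit and a positive rational probability. Outgoing probabilities sum to one. The random walk spells a word with law $D_M$ on $\{0,1\}^\ell$. The *width* of $M$ is the size of its largest layer, that is, its number of hidden states as a time-dependent hidden Markov model. It is *deterministic* if no state has two outgoing edges with the same bit. In that case its graph is a deterministic automaton for its support.

**Definition 2.1** (Markov family). A Markov family is a polynomial-time sampler that, on input $1^n$, outputs a source $M$ of length $\ell(n)$ and width at most $w(n)$, and a circuit deciding a language $L\subseteq\{0,1\}^{\ell}$, with $\mathbb E[D_M(L)]\ge1-\mathrm{negl}(n)$. It is *diffuse* if $\mathbb E[\max_xD_M(x)]$ is negligible. It is *determined by one example* if some function recovers $(M,L)$ from $X\sim D_M$ except with negligible probability.

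One may always take $L=\mathrm{supp}(D_M)$. Allowing smaller languages makes validity meaningful for noisy sources, whose support may contain every word.

**Fresh generation.** A generator $A$ receives polynomially many independent examples $X_1,\dots,X_m\sim D_M$, with $(M,L)$ hidden. Its success rate is

$$\mathrm{Val}_A(n)=\mathbb P\big[A(X_{1:m})\in L\setminus\{X_1,\dots,X_m\}\big].$$

The number of examples may be any polynomial, however large compared with the source.

## 2.1 Prediction

A *predictor* $B$ receives polynomially many examples and a prefix of a further word $X\sim D_M$. It assigns positive rational probabilities to the two values of the next bit. Its excess loss is

$$\mathrm{Ex}_B(n)=\mathbb E\sum_{i=1}^{\ell}\log\frac1{B(X[i]\mid \text{examples},X[{<}i])}-\mathbb E\,H(D_M).$$

A family is *hard to predict* if there is a polynomial $P$ such that every efficient predictor has $\mathrm{Ex}_B(n)\ge1/P(n)$ at all large $n$. This is a purely computational condition, because the Bayesian predictor with $m$ examples has excess loss $I(M;X\mid X_{1:m})\le H(M)/(m+1)$.

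**Proposition 2.2** (Prediction gives generation). *For a diffuse family, every efficient predictor $B$ yields an efficient generator $A$ with $\mathrm{Val}_A\ge1-\sqrt{\mathrm{Ex}_B}-\mathrm{negl}$.*

*Proof.* Fix the best coins of $B$. Given the examples, $B$ defines a law $\widehat D$ that can be sampled bit by bit, and $\mathbb E\,\mathrm{KL}(D_M\|\widehat D)\le\mathrm{Ex}_B$. The fresh valid words have expected $D_M$-mass $1-\mathrm{negl}$. Apply the inequalities of Pinsker and Jensen. □

## 2.2 Finite-state ciphers

A *channel* $V=(V_0,V_1)$ is a pair of Markov sources of equal length, and $V(u)$ denotes a fresh sample from $V_u$. A *classifier* may draw samples from $V_0$ and from $V_1$. It then receives $V(u)$ for a uniform bit $u$ and must guess $u$.

**Definition 2.3** (Finite-state cipher). A finite-state cipher is a polynomial-time sampler of *keys* $(V,\mathrm{Dec})$, where $V$ is a channel whose length depends only on $n$ and $\mathrm{Dec}$ is a deterministic circuit. Two conditions are required, with probabilities taken over the key as well.

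1. *Correctness:* $\mathbb P[\mathrm{Dec}(V(u))\ne u]$ is negligible for both bits $u$.
2. *Hiding:* every efficient classifier is correct with probability at most $1/2+\mathrm{negl}$.

By a hybrid argument, the bitwise encryptions of any two strings of the same polynomial length under one random key are indistinguishable.

We import three results, all with security against circuits.

- **(I1)** If two samplable ensembles are computationally indistinguishable and have statistical distance bounded away from zero, then one-way functions exist (Goldreich, 1990).
- **(I2)** One-way functions give signatures that are existentially unforgeable under chosen-message attack (Rompel, 1990). They also give a randomized polynomial-time map $\mathrm{Com}$ whose outputs on strings of equal length are indistinguishable, and such that $\mathrm{Com}(z)$ determines $z$ except with probability $2^{-n}$. This is the commitment of Naor (1991), with the receiver's random string included and the generator of Håstad et al. (1999).
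- **(I3)** Let a bit $u$ and a polynomial-length string $Y$ be jointly distributed, and let $\alpha$ be an inverse polynomial. Suppose every efficient algorithm fails to guess $u$ from $Y$ with probability at least $\alpha$ at all large $n$. Then, given $\lceil n/\alpha\rceil$ independent copies of $Y$, no efficient algorithm guesses the XOR of their bits with probability above $1/2+\mathrm{negl}$. This is Yao's XOR lemma for randomized predicates (Goldreich et al., 2011).

**Lemma 2.4.** *Finite-state ciphers imply one-way functions.*

*Proof.* Suppose the key sampler uses $r$ coins, and let $x$ be uniform in $\{0,1\}^{r+n}$. Compare $x$ followed by its encryption with $x$ followed by an encryption of zeros. These are indistinguishable. Some key decrypts the ciphertext to $x$ with probability $1-\mathrm{negl}$ in the first case, and with probability at most $2^{-n}$ in the second. Apply (I1). □

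# 3 FROM TWO EXAMPLES TO A THIRD

Two walks that meet can exchange their suffixes. The difficulty is to cut where both parts carry entropy, and this position may vary from word to word.

**Theorem 3.1** (Splicing). *Every diffuse Markov family of width at most $w$ has a uniform polynomial-time generator with $\mathrm{Val}(n)\ge(1-1/n)/w$ at all large $n$.*

*Proof.* Let $m=2nw(\ell+1)$. Divide the examples into a word $X$, a list of $m$ *candidates*, and a reference list $R$ of $m^2$ words. Let $J(x)$ be the length of the shortest prefix of $x$ that begins no word of $R$, with $J(x)=\ell$ if $x\in R$. Put $j=J(X)$, take the first candidate $X'$ with $J(X')=j$, and output
$$Y=X[{\le}j]\,X'[{>}j].$$

*Validity.* Condition on $M,L,R$, and put $b_j=\mathbb P[J(X)=j]$. For the analysis, extend the candidates to an infinite sequence. The first match lies beyond the actual list with probability $\sum_jb_j(1-b_j)^m\le\ell/m$.

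For a state $v$ in layer $j$, let $a_v$ be the probability that $J(X)=j$ and the walk of $X$ visits $v$. Let $\mathcal E$ be the event that the walks of $X$ and $X'$ meet in layer $J(X)$. By Cauchy–Schwarz,
$$\mathbb P[\mathcal E]=\sum_{j:\,b_j>0}\ \sum_{v\text{ in layer }j}\frac{a_v^2}{b_j}\ge\sum_j\frac{b_j}{w}=\frac1w.$$
Whether $J(x)=j$ depends only on $x[{\le}j]$. So, given that the walks meet at $v$, the suffix of $X'$ is a fresh walk from $v$. For every word $y$,
$$\mathbb P[\mathcal E,\ Y=y]=\sum_{j,v}\frac{a_v}{b_j}\,\mathbb P[X=y,\ J(X)=j,\ X\text{ visits }v]\le D_M(y).$$
Writing $\beta=\max_xD_M(x)$, we get $\mathbb P[\mathcal E,\ Y\notin L\setminus R]\le1-D_M(L)+m^2\beta$.

*Freshness.* Now average over $R$ as well. We have $X\in R$ with probability at most $m^2\beta$; suppose this does not happen. A candidate equal to $Y$ shares a strictly longer prefix with $X$ than every word of $R$ does. By symmetry this has probability at most $1/(m^2+1)$ for each candidate, and at most $1/m$ in total.

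If $Y=X$, then $X'$ consists of the first $j-1$ bits of a word of $R$, one more bit, and $X[{>}j]$. Given $X$ and $R$ there are at most $2m^2$ such words. Some actual candidate is among them with probability at most $2m^3\beta$.

Averaging over $(M,L)$ gives $\mathrm{Val}\ge1/w-(\ell+1)/m-\mathrm{negl}$. □

Thus no diffuse Markov family has the negligible success probability obtained by Anonymous (2026). The next two sections show that hardness of prediction brings the success probability almost down to $1/w$.

# 4 WITHOUT EFFICIENT PREDICTION: POLARIZATION

A prediction gap gives someone who knows the source a small advantage over an efficient observer. We must make that advantage nearly total while keeping the number of states polynomial.

For a channel $V$, a uniform bit $u$ and $y=V(u)$, put $T=2\mathbb P[u=0\mid y]-1$ and
$$H(V)=H(u\mid y),\qquad Z(V)=\sum_y\sqrt{V_0(y)V_1(y)}=\mathbb E\sqrt{1-T^2}.$$
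Maximum-likelihood decoding takes polynomial time, by the forward algorithm, and errs with probability at most $Z(V)$ on either input. Since the binary entropy of $x$ is at least $4x(1-x)$, we also have $H(V)\ge\mathbb E[1-T^2]\ge Z(V)^2$.

With a fresh uniform bit $r$, define
$$V^-(u)=\big(0,\,V(u\oplus r),\,V(r)\big),\qquad V^+(u)=\big(r,\,V(u\oplus r),\,V(u)\big).$$
For $s\in\{-,+\}^d$, let $V^s$ be the iterated transform. Each step forms a mixture of two concatenations, so it multiplies the size of the sources by at most a constant. Hence $V^s$ is an explicit channel of polynomial size when $d=O(\log n)$. Its length does not depend on $s$.

The transforms have the following interpretation. Let $u_1,u_2$ be independent uniform bits and $y_i=V(u_i)$. Guessing the input of $V^-$ means guessing $u_1\oplus u_2$ from $(y_1,y_2)$. Guessing the input of $V^+$ means guessing $u_2$ from $(u_1\oplus u_2,y_1,y_2)$.

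The first lemma is standard, and we include a proof of the form we need.

**Lemma 4.1** (Polarization). *There is an absolute constant $\Lambda<1$ such that, for every channel $V$, every $\delta>0$ and uniform $s\in\{-,+\}^d$,*
$$H(V)\ge\mathbb P_s[Z(V^s)>\delta]-\Lambda^d/\sqrt\delta.$$

*Proof.* The chain rule gives $H(V^-)+H(V^+)=2H(V)$, so $\mathbb E_sH(V^s)=H(V)$.

Write $z=Z(V)$ and $z^\pm=Z(V^\pm)$. Direct summation gives $z^+=z^2$. Posterior biases multiply under XOR, so
$$z^-=\mathbb E\sqrt{z_1^2+z_2^2-z_1^2z_2^2},$$
where $z_1,z_2$ are independent copies of $\sqrt{1-T^2}$. The integrand is convex in each variable separately and is at most $z_1+z_2-z_1z_2$. Hence $z\sqrt{2-z^2}\le z^-\le z(2-z)$. The lower bound gives
$$1-z^-=\frac{1-(z^-)^2}{1+z^-}\le\frac{(1-z^2)^2}{1+z}.$$
For $g(z)=\sqrt{z(1-z)}$ it follows that
$$\frac{g(z^+)+g(z^-)}2\le f(z)\,g(z),\qquad f(z)=\frac{\sqrt{z(1+z)}+\sqrt{(2-z)(1-z^2)}}2.$$
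By Cauchy–Schwarz, $f(z)^2\le1-z^2(1-z)/2<1$ on $(0,1)$, and $f(0)=f(1)=1/\sqrt2$. Thus $\Lambda=\max_{[0,1]}f<1$, and $\mathbb E_s\,g(Z(V^s))\le\Lambda^d/2$.

A channel with $Z>\delta$ satisfies $1-H\le2(1-Z)\le2g(Z)/\sqrt\delta$. Averaging over $s$ proves the claim. □

A *forecaster* has the same access as a classifier, but outputs positive rational probabilities for the two values of $u$. Let $\mathrm{loss}_F(V)$ be its expected log loss. The next lemma is the computational counterpart of the chain rule.

**Lemma 4.2** (Conservation of loss). *Let $d=O(\log n)$, and let $(F_s)_{s\in\{-,+\}^d}$ be forecasters with a common polynomial size bound. There is an efficient forecaster $F$ such that, for every channel $V$ of the given length,*
$$\mathrm{loss}_F(V)=\mathbb E_s\,\mathrm{loss}_{F_s}(V^s).$$

*Proof.* First let $d=1$. Samples of $V^\pm$ can be made from samples of $V$. Given $(y_1,y_2)$, one call to $F_-$ and two calls to $F_+$ produce the distribution
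$$\pi(a_1,a_2)=F_-(a_1\oplus a_2\mid0,y_1,y_2)\cdot F_+(a_2\mid a_1\oplus a_2,y_1,y_2)$$
on pairs of bits. By the interpretation above,
$$\mathbb E[-\log\pi(u_1,u_2)]=\mathrm{loss}_{F_-}(V^-)+\mathrm{loss}_{F_+}(V^+).$$

The forecaster $F$ tosses a coin. On heads it uses its challenge as $y_1$, draws $(u_2,y_2)$ itself, and outputs the first marginal of $\pi$. On tails it uses its challenge as $y_2$, draws $(u_1,y_1)$ itself, and outputs the conditional law of $a_2$ given $a_1=u_1$. The joint law of $(u_1,u_2,\pi)$ is the same in both cases, and $\pi(u_1,u_2)=\pi(u_1)\pi(u_2\mid u_1)$. So the loss of $F$ is half the displayed sum.

For general $d$, apply this step from the leaves of the tree of transforms to its root. Each level multiplies the number of calls, the number of samples and the bit length of the rational outputs by at most a constant. The total size is polynomial. □

**Lemma 4.3** (Amplification). *Suppose every efficient classifier errs on a samplable channel with probability at least an inverse polynomial $\alpha$, at all large $n$. Draw $K=\lceil n/\alpha\rceil$ independent such channels. The channel that splits its input into $K$ random XOR shares and sends one through each is hiding and has polynomial size.*

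*Proof.* The source needs one extra bit of state, for the running parity of the shares. Consider a classifier that draws at most $m$ samples. Apply (I3) with $Y$ consisting of $m$ samples of $V_0$, $m$ samples of $V_1$, and $V(u)$. The $K$ copies of $Y$ suffice to simulate the classifier's samples and its challenge. □

**Theorem 4.4** (A cipher from a prediction gap). *If some Markov family is hard to predict, then finite-state ciphers exist.*

*Proof.* **The base channel.** For a source $M$ in the family, draw $X\sim D_M$ and a uniform $I\in\{1,\dots,\ell\}$, and set
$$W_M(u)=\big(X[{<}I]\,1\,0^{\ell-I},\ X[I]\oplus u\big).$$
This is a channel of polynomial size, and $H(W_M)=H(D_M)/\ell$.

A forecaster $F$ for $W_M$ gives a predictor for $M$. On a prefix, it draws a uniform bit $c$, runs $F$ on the padded prefix followed by $c$, and shifts the forecast by $c$. It makes the samples for $F$ from its examples. Its total loss is $\ell\cdot\mathrm{loss}_F(W_M)$. So, with $\gamma=1/(\ell P)$, every efficient $F$ satisfies
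$$\mathbb E_M\,\mathrm{loss}_F(W_M)\ge\mathbb E_MH(W_M)+\gamma\qquad\text{at all large }n.\tag{1}$$

**A weak cipher.** Choose an inverse polynomial $\theta<1/4$ with $3\theta\log(1/\theta)-\log(1-\theta)\le\gamma/4$, and put
$$\alpha=\theta\gamma/4,\qquad K=\lceil n/\alpha\rceil,\qquad\delta=1/(30K).$$
Choose $d=O(\log n)$ with $\Lambda^d/\sqrt\delta\le\delta$.

To make a key, draw $M$ and a uniform $s\in\{-,+\}^d$. Estimate both maximum-likelihood error probabilities of $W_M^s$ to within $\delta$, with failure probability at most $2^{-n}$. If both estimates are at most $2\delta$, use $W_M^s$. Otherwise use the noiseless channel of the same length that repeats its input. When the estimates are accurate, the chosen channel has decoding error at most $3\delta$, and $W_M^s$ is kept whenever $Z(W_M^s)\le\delta$.

**Every efficient classifier errs with probability at least $\alpha$.** Let $e(M,s)$ be the error of a classifier $A$ on $W_M^s$. Build a forecaster that estimates this error to within $\theta$ by independent trials, with failure probability at most $2^{-n}$. If the estimate is at most $2\theta$, it gives probability $1-\theta$ to the answer of $A$. Otherwise it gives probability $1/2$ to each bit. By the choice of $\theta$, its loss on $W_M^s$ is at most
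$$\gamma/4+\mathbf 1[e(M,s)>\theta]+\mathrm{negl}.$$
Lemma 4.2, inequality (1) and Lemma 4.1 now give
$$\gamma/4+\mathbb P[e>\theta]+\mathrm{negl}\ \ge\ \mathbb E H(W_M)+\gamma\ \ge\ \mathbb P[Z(W_M^s)>\delta]-\delta+\gamma.$$
Since $\delta\le\gamma/8$, we obtain $\mathbb P[e>\theta\text{ and }Z(W_M^s)\le\delta]\ge\gamma/2$ at all large $n$. These channels are kept with probability at least $1-2^{-n}$. Hence $A$ errs on the weak cipher with probability at least $\theta\gamma/4=\alpha$.

**The cipher.** Lemma 4.3 gives a hiding channel. For all but a negligible fraction of keys, its decoding error is at most $3\delta K=1/10$. Send the input through it $n$ times and decode by majority. The error becomes negligible, hiding persists by a hybrid argument, and the size remains polynomial. □

# 5 WITH A FINITE-STATE CIPHER: HIDDEN PROBES

Fix a finite-state cipher of width $w_0(n)$ and a polynomially bounded, efficiently computable prime $p=p(n)$. Put $b=\lceil\log p\rceil$. Signatures and commitments are available by Lemma 2.4 and (I2).

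## 5.1 Cards and probes

A *message* is a pair $\mu=(\sigma,a)\in\{0,1\}^n\times\mathbb F_p$, viewed as a vector in $\mathbb F_p^{n+1}$. We call $\sigma$ its *serial number*. Let $\mathcal F$ list the zero form and the linear forms $\mu\mapsto2^j\mu_i$, for $0\le j<b$ and $1\le i\le n+1$. Writing $\|\cdot\|$ for distance to the nearest integer,
$$\text{every nonzero }\Delta\in\mathbb F_p^{n+1}\text{ has some }\varphi\in\mathcal F\text{ with }\|\varphi(\Delta)/p\|\ge1/4.\tag{2}$$
Indeed, a nonzero coordinate starts at distance at least $1/p$, and doubling it doubles the distance as long as the distance is below $1/4$.

The *table for $\mu$ with offset $\rho\in\mathbb F_p$* has entries $\tau_\varphi=\rho+\varphi(\mu)$ for $\varphi\in\mathcal F$, each written with $b$ bits. It determines $\mu$.

Fix a verification key $vk$. Apply the standard reduction to 3-colouring to the circuit that checks "$\tau$ is a table for a message, and the witness is a valid signature of that message". This gives a graph with adjacent vertices $g_0,g_1$, representing the truth values, and a vertex $v_{\varphi,j}$ for each bit of the table. Say that a proper colouring *displays* $\tau$ if each $v_{\varphi,j}$ has the colour of $g_0$ or $g_1$ according to bit $j$ of $\tau_\varphi$. The reduction has two properties.

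- From a table for $\mu$ and a signature of $\mu$, one efficiently computes a colouring that displays the table.
- From a colouring that displays $\tau$, one efficiently computes a message for which $\tau$ is a table, and a signature of that message.

Pad with isolated vertices so that the number of vertices does not depend on $vk$.

A *card* is a bit string with $b$ bits for each table entry, followed by two bits for the colour of each vertex. A *probe* $c$ opens one table entry, indexed by a form $\varphi_c$, and two or three colours. It fails if an opened field is malformed. There are two kinds.

- For each edge, a probe has $\varphi_c=0$ and opens the colours of the endpoints. It passes if they differ.
- For each pair $(\varphi,j)$, a probe has $\varphi_c=\varphi$ and opens the colours of $g_0,g_1,v_{\varphi,j}$. It passes if the first two differ and the third equals the one selected by bit $j$ of the opened entry.

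Every probe has exactly $6p$ passing views, given by an entry and an ordered pair of distinct colours. A card that passes every probe contains a table for some message and yields a signature of it. We say that it *certifies* that message.

Let $Q$ bound the number of probes, and put $S=2nQ$. For probes $c_1,\dots,c_S$, define
$$\Phi=\sum_{i=1}^S\varphi_{c_i},\qquad N=\Phi(0^n,1).$$

**Lemma 5.1** (Soundness with one register). *Fix a message $\mu$ and $S$ arbitrary cards, none of which certifies $\mu$. Apply an independent uniform probe $c_i$ to card $i$, and let $y_i$ be the opened entry. Then*
$$\mathbb P\Big[\text{all probes pass and }\sum_iy_i=\Phi(\mu)\Big]\le\frac1p+e^{-n}.$$
*Moreover, $\mathbb P[N=0]\le1/p+e^{-n}$.*

*Proof.* Let $\omega=e^{2\pi\mathrm i/p}$. The first probability equals
$$\frac1p\sum_{\xi\in\mathbb F_p}\ \prod_{i=1}^S\mathbb E_{c_i}\Big[\mathbf 1[c_i\text{ passes}]\ \omega^{\xi(y_i-\varphi_{c_i}(\mu))}\Big].$$
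The term $\xi=0$ contributes at most $1/p$. Fix $\xi\ne0$ and a card. If some probe fails on the card, its factor has modulus at most $1-1/Q$.

Otherwise the card certifies some $\mu'\ne\mu$, with some offset $\rho$, and probe $c$ contributes $\omega^{\xi\rho+\varphi_c(\Delta)}$ for $\Delta=\xi(\mu'-\mu)\neq0$. Take one probe with the zero form and one with the form given by (2). Their contributions make an angle of at least $\pi/2$, so their sum has modulus at most $\sqrt2$. The factor then has modulus at most $1-(2-\sqrt2)/Q$.

In either case the factor has modulus at most $1-1/(2Q)$, so the product has modulus at most $e^{-n}$. The same calculation, with $\Delta=(0^n,\xi)$ and no indicators, bounds $\mathbb P[N=0]$. □

## 5.2 The source

The sampler draws the following secrets:

- a verification key $vk$;
- independent uniform probes $c_1,\dots,c_S$, conditioned on $N\ne0$;
- an independent cipher key for each bit position of each of the $S$ cards;
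- a uniform vector $h$ over $\mathbb F_p$, with one coordinate for each ciphertext bit.

A position is *opened* if the probe of its card reads it. All words use the same secrets.

To produce a word, draw $\sigma\in\{0,1\}^n$ uniformly. For each $i$, fill the opened positions of card $i$ with a uniform passing view of $c_i$, and let $y_i$ be its entry. Fill all other positions with zeros. Encrypt each position under its own key, and let $C$ be the concatenated ciphertext. Output $(\sigma,C,t)$, where
$$a=N^{-1}\Big(\sum_iy_i-\Phi(\sigma,0)\Big),\qquad t=a+\langle h,C\rangle\in\mathbb F_p.\tag{3}$$
The language consists of the well-formed words $(\sigma,C,t)$ whose opened positions decrypt to passing views, with entries satisfying
$$\sum_iy_i=\Phi\big(\sigma,\ t-\langle h,C\rangle\big).\tag{4}$$
The source never signs anything.

**Lemma 5.2.** *This is a diffuse Markov family of width $O(pw_0)$, with an absolute implied constant.*

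*Proof.* Write the word from left to right. By (3), $t$ is a linear function of the bits of $\sigma$, the bits of the $y_i$ and the bits of $C$. One register in $\mathbb F_p$ therefore accumulates it.

A uniform element of $\{0,\dots,p-1\}$ can be drawn from its most significant bit with one bit of memory, which records whether the prefix still agrees with $p-1$. The rest of a passing view requires remembering only one bit of the entry and the opened colours. So the state consists of the register, $O(1)$ control bits, the current plaintext bit and a state of the cipher.

Correctness of the cipher gives $\mathbb E[D_M(L)]\ge1-\mathrm{negl}$. Since $\sigma$ is uniform, every word has probability at most $2^{-n}$. □

Finally, prefix every word of the source and of the language with one fixed *tag*, a commitment to the secrets. This adds a path to the source and does not change its width. The tag determines the secrets except with probability $2^{-n}$, so the tagged family is determined by one example. Its length is $\mathrm{poly}(n,\log p)$, and hence is eventually bounded by a polynomial in $n$ that does not depend on $p$.

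**Theorem 5.3** (Hardness). *For the tagged family, every efficient generator has*
$$\mathrm{Val}_A(n)\le\frac2{p-1}+\mathrm{negl}(n).$$

*Proof.* Success can be checked efficiently from the secrets and the tag. Replacing the tag by a commitment to zeros therefore changes the success probability negligibly. A generator can make such a tag itself, so it suffices to treat the untagged family. Call its experiment Game 0.

**Game 1: sample through signed cards.** Produce each example as follows. Draw a uniform message $\mu=(\sigma,a)$ and sign it. Draw offsets $\rho_1,\dots,\rho_S$ uniformly subject to $\sum_i\rho_i=0$. Let card $i$ contain the table for $\mu$ with offset $\rho_i$, and a colouring that displays it, with the colours independently and uniformly permuted. Overwrite the unopened positions by zeros, encrypt to obtain $C$, and set $t=a+\langle h,C\rangle$.

Given $\sigma$, the tuple $(a,y_1,\dots,y_S)$ is uniform on the solutions of $\sum_iy_i=\Phi(\sigma,a)$. Since $N\ne0$, this means that the $y_i$ are independent and uniform and that $a$ is given by (3). Given the entries, the opened colours are independent and uniform among the six passing choices. So Games 0 and 1 have the same law.

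**Game 2: restore the cards.** Omit the overwriting. The success test uses only the keys of opened positions. Change the unopened positions one at a time. Each step changes the polynomially many bits encrypted under one key, which is independent of everything else and is not used by the test. By hiding, the success probability changes negligibly.

In Game 2, given $vk$, the probes are independent of the examples, the cipher keys, $h$ and the generator's coins.

Write the examples as $x_j=(\sigma_j,C_j,t_j)$, with messages $\mu_j=(\sigma_j,a_j)$. For a well-formed output $x^*=(\sigma^*,C^*,t^*)$, put $\mu^*=(\sigma^*,t^*-\langle h,C^*\rangle)$. The $\sigma_j$ are distinct except with negligible probability. When they are, success implies one of two events.

- $\mathsf{New}$: the word $x^*$ is valid, and $\mu^*$ is none of the $\mu_j$.
- $\mathsf{Old}$: some $\sigma_j$ equals $\sigma^*$, and for the first such $j$ we have $x^*\ne x_j$ and $\langle h,C^*-C_j\rangle=t^*-t_j$.

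**New messages.** Decrypt every position of $C^*$, using all the keys, to obtain $S$ cards. If $\mu^*$ is new and one of these cards certifies it, we have forged a signature. A forger can simulate the examples by choosing the cipher keys and $h$ itself and requesting signatures of the $\mu_j$. So this event has negligible probability.

Otherwise, fix everything except the probes. The cards and $\mu^*$ are then fixed, and Lemma 5.1 applies to the validity condition (4). Accounting for the conditioning on $N\ne0$,
$$\mathbb P[\mathsf{New}]\le\frac{1/p+e^{-n}}{1-1/p-e^{-n}}+\mathrm{negl}=\frac1{p-1}+\mathrm{negl}.$$

**Old messages.** The event $\mathsf{Old}$ can be checked without any cipher key. Its probability therefore changes negligibly in Game 3, where every position encrypts zero and still $t_j=a_j+\langle h,C_j\rangle$.

In Game 3 the $a_j$ are independent, uniform and used nowhere else, so the generator's view is independent of $h$. The event $\mathsf{Old}$ requires $C^*\ne C_j$, since otherwise it would force $t^*=t_j$ and $x^*=x_j$. Then $C^*-C_j$ is nonzero modulo $p$, and the equation holds with probability $1/p$.

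Adding the two bounds proves the theorem. □

## 5.3 Deterministic and uniform sources

Call a cipher *deterministic* if each key is given by one deterministic layered graph with positive rational edge weights and two final states, $0$ and $1$. The source $V_u$ chooses a path ending in $u$ with probability proportional to the product of its weights, and $\mathrm{Dec}$ reads the final state. Such a cipher is *flat* if $V_0$ and $V_1$ are uniform on sets of equal size.

**Lemma 5.4.** *If the cipher is deterministic, then Lemma 5.2 and Theorem 5.3 hold with $M$ deterministic and $L=\mathrm{supp}(D_M)$. If it is also flat, then $D_M$ is uniform on $L$.*

*Proof.* Given the control bits, the next plaintext bit has some law $(\pi_0,\pi_1)$. Instead of drawing it in advance, use one copy of the cipher's graph. Rescale its last edges so that the paths ending in $u$ have total weight $\pi_u$. Let $\psi(v)$ be the total weight of continuations from $v$, and delete states with $\psi(v)=0$. Give each edge $v\to v'$ probability equal to its weight times $\psi(v')/\psi(v)$. This walk samples the correct mixture, and the plaintext bit is read from its final state. The resulting source is deterministic.

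Decryption never errs, so the support is contained in the language of Theorem 5.3. Shrinking the language to the support can only reduce success.

In the flat case, each word arises from a unique serial number, sequence of views and sequence of ciphertexts. All such choices are equally likely, because every probe has $6p$ passing views and the number of ciphertexts does not depend on the plaintext. □

# 6 THE THRESHOLD

**Theorem 6.1** (Splicing threshold). *The following are equivalent.*

*(a) Some Markov family is hard to predict.*

*(b) Finite-state ciphers exist.*

*(c) For every $\epsilon\in(0,1)$ there are $q(n)\ge n$ and a diffuse Markov family with at most $q(n)$ states in total, determined by one example, for which every efficient generator has $\mathrm{Val}_A(n)\le q(n)^{-1+\epsilon}$ at all large $n$.*

*(d) For some diffuse Markov family and polynomial $P$, every efficient generator has $\mathrm{Val}_A(n)\le1-1/P(n)$ at all large $n$.*

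*Proof.* Theorem 4.4 gives (a)⇒(b).

For (b)⇒(c), the family of Theorem 5.3 has at most $pn^c$ states at large $n$, where $c$ does not depend on $p$. Take an integer $D>c/\epsilon$, the least prime $p\ge n^D$, and $q=2n^{D+c}$. Then $\mathrm{Val}_A\le3n^{-D}\le q^{-1+\epsilon}$ at all large $n$.

The implication (c)⇒(d) is immediate. Under (d), Proposition 2.2 gives $\mathrm{Ex}_B\ge1/(4P^2)$ for every efficient predictor at all large $n$, which is (a). □

Since width is at most the total number of states, the bound in (c) is also at most $w^{-1+\epsilon}$. Theorem 3.1 shows that the exponent $-1$ is optimal.

We instantiate the theorem under two assumptions. *LPN* asserts that, for a fixed rational $\eta\in(0,1/2)$ and a uniform secret $\kappa\in\mathbb F_2^n$, polynomially many samples $(x,\langle\kappa,x\rangle\oplus e)$ are indistinguishable from uniform, where $x$ is uniform and $e\sim\mathrm{Bernoulli}(\eta)$.

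We say that *automata are hard to learn under the uniform distribution* if there are a samplable distribution on functions $f:\{0,1\}^n\to\{0,1\}$, given by polynomial-size deterministic automata, and an inverse polynomial $\alpha$ with the following property. Every efficient learner given uniform labelled examples errs on a fresh uniform point with probability at least $\alpha$, at all large $n$.

**Corollary 6.2** (Concrete sources). *Let $p(n)$ be any polynomially bounded, efficiently computable prime, possibly constant. In each of the following cases there is a diffuse family, determined by one example, on which every efficient generator has $\mathrm{Val}_A\le2/(p-1)+\mathrm{negl}$.*

1. *Under LPN, the width is $O(p)$.*
2. *Under LPN, the source is deterministic, the language is its support, and the width is $O(p\log^2n)$.*
3. *If automata are hard to learn under the uniform distribution, the source is uniform on the language of a deterministic automaton with $p\cdot n^{O(1)}$ states. The exponent does not depend on $p$.*

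*In particular, under LPN the best success rate that can be guaranteed on diffuse families of width $w$ is $\Theta(1/w)$.*

*Proof.* For (1), encrypt $u$ by taking $r=2\lceil\log^2n\rceil+1$ LPN samples and adding $u$ to every label, as in Gilbert et al. (2008). Each source $V_u$ stores only a running parity, so $w_0=2$. LPN gives hiding, and majority decoding has error $e^{-\Omega(r)}=\mathrm{negl}$.

For (2), condition each $V_u$ on correct decoding, which changes it negligibly. A deterministic graph of width at most $2(r+1)$ tracks the parity and the number of labels that disagree with it, and ends in the majority value. Put weight $\eta^k(1-\eta)^{r-k}$ on the last edge, where $k$ is the size of the minority, and weight one elsewhere. This is a deterministic cipher.

For (3), classifying $(x,f(x)\oplus u)$ is the given learning problem. With $K=\lceil n/\alpha\rceil$ independent functions, encrypt $u$ as
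$$\big(x_1,\dots,x_K,\ u\oplus f_1(x_1)\oplus\dots\oplus f_K(x_K)\big).$$
This is an efficiently computable image of the channel in Lemma 4.3, so it is hiding. It is deterministic and flat.

Apply Theorem 5.3 and Lemma 5.4. The last statement follows from (1), with a prime $p=\Theta(w)$, and Theorem 3.1. □

*Remark* 6.3 (Learning a sampler). The fresh valid words carry expected mass $1-\mathrm{negl}$. So in these families, any efficiently trained polynomial-size sampler has expected total variation distance at least $1-2/(p-1)-\mathrm{negl}$ from the source. In particular, under LPN, deterministic probabilistic automata cannot be learned with a generator in the sense of Kearns et al. (1994), even to total variation error $0.99$.

Splicing prevents a negligible bound on fresh words. A negligible bound returns when recombinations of a few examples are discounted. Suppose words consist of a header followed by $n$ blocks of equal length. Call a word a *$k$-patchwork* if one can mark fewer than $k$ of its blocks so that each run of consecutive unmarked blocks occurs, in the same position, in a single example.

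**Theorem 6.4** (Patchworks). *Under any of the conditions of Theorem 6.1, there is a diffuse Markov family of this form, determined by one example, with two properties.*

1. *A new draw from the source shares no block with polynomially many examples, except with negligible probability.*
2. *For every efficient generator and every $k(n)\to\infty$, the probability of outputting a valid word that is not a $k$-patchwork is negligible.*

*Under LPN, the source can be deterministic and the language its support.*

*Proof.* Take the least prime $p>n^2$ and $n$ independent copies of the untagged construction, with serial numbers of length $2n$. Draw independent uniform $\sigma_0,\dots,\sigma_n\in\{0,1\}^n$. Let *link* $i$ be a word $(\sigma_{i-1}\sigma_i,C_i,t_i)$ of copy $i$ with the indicated serial number. The header is a commitment to all secrets followed by $\sigma_0$, and block $i$ is $(\sigma_i,C_i,t_i)$. A word is valid if it has the correct commitment and all its links are valid.

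At most two registers are active at a time, so the width is $O(p^2w_0)$. The argument of Lemma 5.4 still applies. Property 1 holds because the $\sigma_i$ are uniform.

Call a link of the output *copied* if it equals the corresponding link of an example. Fix a constant $k$. Replace the commitment and pass to Game 2 in every copy, as in Theorem 5.3. Except with negligible probability, each valid uncopied link satisfies its event $\mathsf{New}$ or $\mathsf{Old}$.

Fix $k$ links and one of these two events for each, and consider their conjunction. It uses no cipher key of a link assigned $\mathsf{Old}$, so we may pass to Game 3 in those links. Discard the negligible event of a forgery in a link assigned $\mathsf{New}$. Condition on the generator's view and coins, and on all secrets of the $\mathsf{New}$ links except their probes. Those probes and the vectors $h$ of the $\mathsf{Old}$ links are then independent across links and retain their original laws. The conjunction therefore has probability at most $(p-1)^{-k}+\mathrm{negl}$. A union bound gives
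$$\mathbb P[\text{valid, with at least }k\text{ uncopied links}]\le\binom nk\Big(\frac2{p-1}\Big)^k+\mathrm{negl}\le(2/n)^k+\mathrm{negl}.$$
This holds for every constant $k$, so the probability is negligible when $k(n)\to\infty$.

Finally, consecutive copied links share a string $\sigma_i$. These strings are distinct across examples except with negligible probability, so consecutive copied links come from the same example. Marking the blocks of the uncopied links proves property 2. □

# 7 SCOPE AND OPEN DIRECTIONS

The equivalence concerns hidden Markov sources as a class. It transforms a family that is hard to predict into another that is hard to generate from, and an individual family may still be easy for one task and hard for the other. The results are average-case, use words of a fixed polynomial length, and measure hardness against circuits. They do not assert that natural language behaves like the hard sources.

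In the general equivalence, the valid words form an efficiently decidable set carrying almost all the mass. Exact supports and deterministic automata are obtained under the concrete assumptions of Corollary 6.2. Whether hardness of prediction alone gives those stronger forms remains open. So does the question whether arbitrary one-way functions suffice, which by Theorem 6.1 is exactly the question whether they make hidden Markov sources hard to predict. Probabilistic context-free grammars inherit the lower bounds, and it would be interesting to know whether their exact success rate must also depend on the length of the words.

## REFERENCES

Anonymous. Determined but unreachable: Cryptographic barrier to language generation. Submitted to ICLR 2027, 2026.

Erdal Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Transactions on Information Theory*, 55(7), 2009.

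Satwik Bhattamishra, Phil Blunsom, and Varun Kanade. Hardness of learning regular languages in the next symbol prediction setting, 2025. arXiv:2510.18634.

Anindya De, Ilias Diakonikolas, and Rocco A. Servedio. Learning from satisfying assignments. In *SODA*, 2015. Full version: arXiv:1211.1722.

Henri Gilbert, Matthew Robshaw, and Yannick Seurin. How to encrypt with the LPN problem. In *ICALP*, 2008.

Oded Goldreich. A note on computational indistinguishability. *Information Processing Letters*, 34(6), 1990.

Oded Goldreich, Silvio Micali, and Avi Wigderson. Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 38(3), 1991.

Oded Goldreich, Noam Nisan, and Avi Wigderson. On Yao's XOR-lemma. In *Studies in Complexity and Cryptography*, LNCS 6650, 2011.

Venkatesan Guruswami and Patrick Xia. Polar codes: Speed of polarization and polynomial gap to capacity. *IEEE Transactions on Information Theory*, 61(1), 2015.

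Johan Håstad, Russell Impagliazzo, Leonid A. Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

Héctor Jimenez, Alexander Kozachinskiy, and Vicente Opazo. Polynomial-time mistake-bounded language generation, 2026. arXiv:2606.16077.

Alkis Kalavasis, Shuchen Li, and Manolis Zampetakis. PAC learning to sample: On computational aspects of language generation, 2026. arXiv:2611.33464.

Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert E. Schapire, and Linda Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

Joe Kilian, Silvio Micali, and Rafail Ostrovsky. Minimum resource zero-knowledge proofs. In *FOCS*, 1989.

Jon Kleinberg and Sendhil Mullainathan. Language generation in the limit. In *NeurIPS*, 2024.

Xiaoyu Li, Andi Han, Dai Shi, Jiaojiao Jiang, and Junbin Gao. On computational hardness of mistake-bounded language generation: A random-oracle query separation, 2026. arXiv:2608.05029.

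Hessam Mahdavifar and Alexander Vardy. Achieving the secrecy capacity of wiretap channels using polar codes. *IEEE Transactions on Information Theory*, 57(10), 2011.

Elchanan Mossel and Sébastien Roch. Learning nonsingular phylogenies and hidden Markov models. In *STOC*, 2005.

Moni Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 4, 1991.

Rafael Pass, abhi shelat, and Vinod Vaikuntanathan. Construction of a non-malleable encryption scheme from any semantically secure one. In *CRYPTO*, 2006.

John Rompel. One-way functions are necessary and sufficient for secure signatures. In *STOC*, 1990.

Salil Vadhan and Colin Jia Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In *STOC*, 2012.

Mark N. Wegman and J. Lawrence Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22(3), 1981.

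David Xiao. Learning to create is as hard as learning to appreciate. In *COLT*, 2010.

Sang Michael Xie, Aditi Raghunathan, Percy Liang, and Tengyu Ma. An explanation of in-context learning as implicit Bayesian inference. In *ICLR*, 2022.
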